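# Minimax Search for the Period of a Bimodal Function

Claude

*Autonomous unpublished manuscript*

A periodic bimodal function of unknown shape can be evaluated exactly at points of our choice, and its period is known only to lie in $[1,2]$. We show that the shortest interval in which a deterministic strategy is sure to locate the period with $n$ evaluations has length between $1/(n-1)!$ and $2^{n+o(n)}/n!$. If the evaluations are confined to $[0,T]$, the minimax number of evaluations for an interval of length $t$ is $(1+o(1))\ln(1/t)/\ln\ln\min(T,1/t)$ as $\min(T,1/t)\to\infty$. An explicit algorithm attains this asymptotic count.

## INTRODUCTION

Kiefer (1953) proved that Fibonacci search is minimax for the maximizer of a unimodal function. Veroy (1986) solved the corresponding problem for a periodic bimodal function, and Veroy (1989) treated its discrete version. In both papers the period is given. Estimation of an unknown period from noisy data was studied by Golubev (1988), Hall, Reimann, and Rice (2000), and Castillo (2007). Ansmann (2015) computed periods that agree with a noiseless, evenly spaced sample by folding the sample and counting its extrema. Cleve (2004) and Chakraborty, García-Soriano, and Matsliah (2011) studied the number of queries needed to find the integer period of a sequence whose values carry no order.

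Here we ask how many evaluations are needed to find the period of a bimodal function. To our knowledge this minimax problem has not been considered. Its answer is unlike that for an extremum: the interval of uncertainty shrinks factorially, because one new value can usefully be compared with almost all earlier ones. Wang, Chen, and Xia (2026) obtained a factorial rate for a different problem, root finding for concave functions with slope information. We assume neither concavity nor continuity.

DEFINITION 1. A function $h:\mathbb R\to\mathbb R$ is *periodic bimodal* with period $P$ if $h(x+P)=h(x)$ for all $x$ and, for some $r<s<r+P$, it is strictly increasing on $[r,s]$ and strictly decreasing on $[s,r+P]$. These intervals and their translates by multiples of $P$ are its *branches*. For $0<\alpha\le 1/2$, let $H_\alpha$ consist of all such functions with $1\le P\le2$ whose shorter branch has length at most $\alpha P$.

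Thus $H_{1/2}$ places no restriction on the shape. We fix $\alpha$ throughout, and implied constants may depend on it.

DEFINITION 2. A *strategy with horizon* $T\le\infty$ evaluates $h$ at real points $0\le x\le T$, each chosen deterministically from the exact values already seen. It then outputs an interval, which must contain $P$ for every $h\in H_\alpha$. Let $t_n(T)$ be the infimum of the worst-case output length over strategies with at most $n$ evaluations. Let $N(t,T)$ be the least number of evaluations that guarantees length at most $t$.

We bound $t_n(\infty)$ within a factor $2^{n+o(n)}$ and find $N(t,T)$ asymptotically as $\min(T,1/t)\to\infty$. The results are collected in the Main Theorem. Our algorithms only compare values. Our lower bounds apply to all strategies of Definition 2, even if $h$ is known to be continuous.

We call $\omega=1/P\in[1/2,1]$ the *frequency* and $\omega x \bmod 1$ the *phase* of $x$. The fractional part of $y$ is $\{y\}$, and $\|y\|$ is the distance from $y$ to the nearest integer. Finally,
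$$
\kappa=\kappa(\alpha)=1+2\sqrt{\alpha(1-\alpha)}\le 2,\qquad \lambda=\frac{\ln T}{\ln\ln T}.
$$

## AN INITIAL STATE OF THE SEARCH

The first lemma is a form of the Detecting Theorem of Veroy (1986).

LEMMA 1. *If $x^-<x<x^+$ and $h(x)\ge\max(h(x^-),h(x^+))$, then $(x^-,x^+)$ contains a maximizer. The analogous statement holds for minimizers.*

*Proof.* If $x$ lies on an increasing branch $[r,s]$, then $x\le s<x^+$, since otherwise $h(x^+)>h(x)$. The other cases are symmetric. ∎

LEMMA 2. *The values of $h$ at the points $j/100$, $0\le j\le500$, determine*

(i) *an interval $[a,a+1/10]\subset[0,1/2]$ on which $h$ is strictly monotone;*

(ii) *an interval $[p,p+1/25]\subset[1,2]$ containing $P$.*

*Proof.* (i) The points $0,0.1,\dots,0.5$ cut the circle $\mathbb R/P\mathbb Z$ into six arcs. By Lemma 1, the maximizer is interior to the union of the two arcs meeting at a highest of these points. The same holds for the minimizer and a lowest point. At least two other arcs remain, so one of them has the form $[a,a+1/10]$. It lies within one branch.

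(ii) Put $\delta=1/100$. Call a grid point $x\in[\delta,5-\delta]$ a *peak* if $h(x)\ge h(x\pm\delta)$. By Lemma 1, every peak is within $\delta$ of a maximizer.

Conversely, let $s\in[2\delta,5-2\delta]$ be a maximizer, and take the grid point $x$ with $x\le s<x+\delta$. Consider the four points $x-\delta,x,x+\delta,x+2\delta$. If the first were highest, Lemma 1 would give a maximizer in $(x+2\delta-P,x)\subset(s-P,s)$. If the last were highest, it would give one in $(x+\delta,x-\delta+P)\subset(s,s+P)$. Both are impossible, so $x$ or $x+\delta$ is a peak.

Let $u$ be the first peak and $s$ the maximizer within $\delta$ of it. Since $[2\delta,2+2\delta]$ contains a maximizer, $u\le2+3\delta$. Hence $s+P\in[1,4+4\delta]$, and there is a peak within $\delta$ of $s+P$. The first peak $v>u+1/2$ is therefore within $\delta$ of $s+P$, and $|v-u-P|\le2\delta$. Shift the interval $[v-u-2\delta,v-u+2\delta]$ into $[1,2]$ if necessary. ∎

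## TABLE SEARCH ALGORITHM

An error in $P$ is multiplied by $k$ when we move $k$ periods ahead. Geometrically growing multiples are a familiar device in phase estimation (Kitaev, 1995). Since the shape of $h$ is unknown, we read the magnified error from a table of earlier values.

**Given:** $0<t<1$ and integers $m\ge2$, $b\ge1$.

**Goal:** Locate $P$ in an interval of length at most $t$.

- **A0:** Find $a$ and $p$ by Lemma 2, and set $\varepsilon=1/25$. If $h$ decreases on $[a,a+1/10]$, replace $h$ by $-h$.
- **A1:** Set $w=\varepsilon$ and $k=1$. Make a new table of the values $h(a+iw/m)$, $1\le i\le m-1$.
- **A2:** Evaluate $h$ at $x=a+k(p+\varepsilon)$. Let $j$ be the number of table values not exceeding $h(x)$.
- **A3:** Replace $(p,\varepsilon,k)$ by $(p+\varepsilon-(j+1)\varepsilon/m,\ \varepsilon/m,\ km)$.
- **A4:** If $\varepsilon\le t$, output $[p,p+\varepsilon]$ and stop. Otherwise go to A2 if $k<m^b$, and to A1 if $k=m^b$.

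THEOREM 1. *If $T\ge\max(5,m^b+1)$ and $S=\lceil\ln(1/t)/\ln m\rceil$, then Algorithm A has horizon $T$ and gives*
$$
N(t,T)\le501+S+(m-1)\lceil S/b\rceil .
$$

*Proof.* We show that $k\varepsilon=w$ and $P\in[p,p+\varepsilon]\subset[1,2]$ whenever A2 begins. The first relation is set up by A1 and preserved by A3. The second holds after A0. When both hold,
$$
x-kP=a+k(p+\varepsilon-P)\in[a,a+w].
$$
The function $h$ increases on this interval, and $h(x)=h(x-kP)$. Hence
$$
jw/m\le k(p+\varepsilon-P)\le(j+1)w/m,
$$
so $P$ lies in the subinterval chosen in A3.

Step A2 is performed at most $S$ times, and a new table is made only after $b$ of them. In A2 we have $x\le 1/2+2m^{b-1}\le T$. ∎

## LOWER BOUNDS WITH NO HORIZON

We may assume that a strategy uses exactly $n$ distinct points $x_1,\dots,x_n$. An adversary supplies the answers. The output must contain the period of every function in $H_\alpha$ that agrees with all the answers.

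DEFINITION 3. A frequency $\omega$, or its period, is *critical* for a pair $j\ne l$ if $\omega(x_j-x_l)$ is an integer. Put $y_j(\omega)=\{\omega(x_j-x_1)\}$.

Each pair has finitely many critical frequencies in $[1/2,1]$. On an interval containing none for any pair, the $y_j$ are continuous and distinct, so their order is constant. Ansmann (2015) uses this fact for evenly spaced points.

LEMMA 3. *Let $\omega\in[1/2,1]$ be critical for no pair, and let $v_1,\dots,v_n$ be in the same strict order as $y_1(\omega),\dots,y_n(\omega)$. Then some continuous $h\in H_\alpha$ of frequency $\omega$ satisfies $h(x_j)=v_j$ for all $j$.*

*Proof.* Choose $s<1$ greater than $1-\alpha$ and all the $y_j$. Let $g$ interpolate linearly the points $(y_j,v_j)$, $(s,1+\max_j v_j)$, and $(1,v_1)$. Take $h(x)=g(\{\omega(x-x_1)\})$. ∎

THEOREM 2. (i) *For all $n\ge1$, $t_n(\infty)\ge1/(n-1)!$.*

(ii) *Let $\alpha=1/2$. An $n$-point strategy whose first $n_0\ge2$ points are fixed in advance has worst-case length at least $n_02^{n_0-2}/n!$.*

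*Proof.* (i) After $i$ answers the adversary keeps a set of noncritical periods, of measure at least $1/(i-1)!$, for which $y_1,\dots,y_i$ are in the same order as the answers. For $i=1$ this set is $[1,2]$.

When $x_{i+1}$ is named, discard the new critical periods. Since $y_1=0$ is always least, $y_{i+1}$ has $i$ possible ranks. Keep the periods giving the rank of greatest measure, and answer with a new value of that rank. At the end apply Lemma 3.

(ii) Call a strict ordering of the points by value *compatible* with a noncritical $P$ if, going once around $\mathbb R/P\mathbb Z$ from the lowest point, the values rise and then fall. Linear interpolation then gives a function in $H_{1/2}$ of period $P$.

For each such $P$, exactly $n_02^{n_0-2}$ orderings of the first $n_0$ points are compatible. Indeed, the lowest point is arbitrary, and each later point except the last is one of the two neighbors of the arc already used. By averaging, some ordering is compatible with a set of periods of measure at least $n_02^{n_0-2}/n_0!$. The adversary answers in this order.

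A compatible ordering of $i$ points always extends to a further point of different phase: rank it between its two neighbors on the circle. There are $i+1$ possible ranks, so the adversary can keep a fraction $1/(i+1)$ of the measure. Doing so for $i=n_0,\dots,n-1$ gives the bound. ∎

## LOWER BOUND WITH A FINITE HORIZON

Algorithm A abandons a table when the next multiple would pass the horizon. Every strategy faces a similar obstacle. A large reduction of uncertainty requires a cluster of earlier phases, and a cluster is useful only over a range of scales of ratio about $T$.

THEOREM 3. *There is an absolute constant $T_0$ such that, for all finite $T\ge T_0$ and all $n\ge1$,*
$$
t_n(T)\ge\frac{1}{2T}\,(8\lambda)^{-n}.
$$

*Proof.* The adversary starts with an open interval of frequencies $I_0\subset(1/2,1)$ of length $\tau_0=1/(2T)$. When $x_i$ is named, the frequencies critical for the pairs $(i,j)$, $j<i$, cut $I_{i-1}$ into open pieces. Let $J_i$ be a longest piece, let $I_i$ be its open middle third, and put
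$$
\tau_i=|I_i|,\qquad R_i=\tau_{i-1}/\tau_i\ge3 .
$$
The order of $y_1,\dots,y_i$ is constant on $J_i$, and the adversary answers in that order. By Lemma 3, all frequencies in $I_n$ remain possible. Their periods fill an interval of length at least $\tau_n$. By the inequality of arithmetic and geometric means, it suffices to prove
$$
R_1+\dots+R_n\le8\lambda n. \tag{1}
$$

Fix $\omega^*\in I_n$. Let $K(\delta)$ be the largest number of the phases $\omega^*x_1,\dots,\omega^*x_n$ whose mutual distances in $\mathbb R/\mathbb Z$ all exceed $\delta$. The function $K$ is nonincreasing, and $1\le K\le n$. We claim that
$$
K(\tau_i)-K(4T\tau_{i-1})\ge R_i/6-2. \tag{2}
$$

Put $M=\lfloor R_i/6\rfloor$ and $\ell=|J_i|=3\tau_i$. The claim is trivial if $M\le1$, so let $M\ge2$; then $i\ge2$. Since $(2M-1)\ell<\tau_{i-1}$, the interval $I_{i-1}$ contains $M$ closed intervals of length $\ell$ separated by gaps of length $\ell$. Each contains a cut point, because no piece is longer than $\ell$. We obtain cut points $c_1,\dots,c_M$ at mutual distances at least $\ell$.

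Let $c_u$ be critical for $(i,j_u)$, and put $\Delta_u=x_i-x_{j_u}$. Since $c_u\Delta_u$ is a nonzero integer, $1\le|\Delta_u|\le T$. Therefore
$$
\|\omega^*\Delta_u\|\le|\omega^*-c_u|\,|\Delta_u|\le T\tau_{i-1}. \tag{3}
$$
For $u\ne v$ consider $f(\omega)=\|\omega(x_{j_u}-x_{j_v})\|$. We have
$$
c_u(x_{j_u}-x_{j_v})=c_u(\Delta_v-\Delta_u)\equiv(c_u-c_v)\Delta_v\pmod 1,
$$
and the last quantity has absolute value between $\ell$ and $T\tau_0=1/2$. Hence $f(c_u)\ge\ell$, and in particular $j_u\ne j_v$.

The function $f$ has no zero on $J_{i-1}$, so it is concave there. A positive concave function varies by at most a factor $2$ on the middle third of its interval. Both $c_u$ and $\omega^*$ lie in $I_{i-1}$, so
$$
f(\omega^*)\ge\ell/2>\tau_i. \tag{4}
$$

Take a set of phases attaining $K(4T\tau_{i-1})$. At most one of them is within $2T\tau_{i-1}$ of $\omega^*x_i$. Remove it, if it exists, and add the $M$ phases $\omega^*x_{j_u}$. By (3) and (4), all distances in the new set exceed $\tau_i$. This proves (2).

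Now call step $i$ *large* if $R_i\ge\lambda$, and put $q=1+\lceil\ln(4T)/\ln\lambda\rceil$. Number the large steps consecutively, and divide them into $q$ classes by their number modulo $q$. If $i<i'$ belong to one class, at least $q-1$ large steps lie strictly between them. Thus $4T\tau_{i'-1}\le\tau_i$, and $K(4T\tau_{i'-1})\ge K(\tau_i)$. The left sides of (2) therefore sum to at most $n$ in each class. Consequently,
$$
R_1+\dots+R_n\le n\max(\lambda,12)+6qn .
$$
Since $q/\lambda\to1$ as $T\to\infty$, this gives (1). ∎

## FREQUENCIES THAT FIT AN ORDERING

Algorithm A spends some evaluations on making a table and others on reading it. To approach Theorem 2, we let nearly all evaluations serve both purposes: we sort the values at one well-chosen set of points. We first estimate how many frequencies can agree with the resulting order.

DEFINITION 4. Let $d\ge2$, $Q=d^2$, and let $\sigma$ be a permutation of $1,\dots,d$. The set $Z_\sigma$ consists of the vectors $(\lfloor Q\theta_1\rfloor,\dots,\lfloor Q\theta_d\rfloor)\bmod Q$, with real $\theta_i$, such that
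$$
g(\theta_{\sigma(1)})\le\dots\le g(\theta_{\sigma(d)})
$$
for some $g\in H_\alpha$ of period $1$. For $j \bmod Q$, let $A_j$ be the arc $[j/Q-d^{-3},(j+1)/Q+d^{-3}]$ of $\mathbb R/\mathbb Z$. Given $x_1,\dots,x_d$, a number $\nu$ *fits* $\sigma$ if some $z\in Z_\sigma$ satisfies $\nu x_i\in A_{z_i}$ for all $i$.

*Comment 1.* Suppose that $\sigma$ sorts the values $h(X+x_i)$, for some shift $X$, with ties broken arbitrarily. If $|\nu-\omega|\,|x_i|\le d^{-3}$ for all $i$, then $\nu$ fits $\sigma$. To see this, take $g(\theta)=h(X+P\theta)$ and $\theta_i=\omega x_i$.

LEMMA 4. *Uniformly in $\sigma$, $|Z_\sigma|=O(d^4\kappa^dQ^d/d!)$.*

*Proof.* Let $g$ have branches $[r,s]$ and $[s,r+1]$, and reduce the $\theta_i$ modulo $1$ into $[r,r+1)$. On the two branches, $\lfloor Q\theta\rfloor$ runs through $q_1$ and $q_2$ consecutive integers, where
$$
q_1+q_2=Q+2,\qquad\min(q_1,q_2)\le\alpha Q+2 .
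$$
These ranges are determined modulo $Q$ by $\lfloor Qr\rfloor\bmod Q$ and $q_1$. This gives at most $Q(Q+1)\le2d^4$ choices.

Fix the ranges, and choose the $f$ indices with $\theta_i\in[r,s]$. In the order $\sigma$, their integers $\lfloor Q\theta_i\rfloor$ are nondecreasing, while those of the other indices are nonincreasing. The number of nondecreasing sequences of length $f\le d$ on $q$ symbols is $\binom{q+f-1}{f}\le(q+d)^f/f!$. With $u=q_1+d$ and $v=q_2+d$, the number of vectors is therefore at most
$$
\sum_{f=0}^d\binom df\frac{u^fv^{d-f}}{f!\,(d-f)!}
=\frac1{d!}\sum_{f=0}^d\binom df^2u^fv^{d-f}
\le\frac{(\sqrt u+\sqrt v)^{2d}}{d!}.
$$
Here $(\sqrt u+\sqrt v)^2=(u+v)\kappa(\beta)$, where
$$
u+v\le Q(1+3/d),\qquad\beta=\frac{\min(u,v)}{u+v}\le\min\Big(\frac12,\ \alpha+\frac2d\Big).
$$
The function $\kappa(\cdot)$ is increasing on $(0,1/2]$ and Lipschitz on $[\alpha,1/2]$. Hence $(\sqrt u+\sqrt v)^2\le Q\kappa(\alpha)(1+O(1/d))$, and the lemma follows. ∎

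DEFINITION 5. Numbers $\nu_1,\dots,\nu_k$ are *$(d,\eta)$-independent* if $|\sum_j c_j\nu_j|\ge\eta$ for every nonzero integer vector $c$ with all $|c_j|\le d^3$.

LEMMA 5. *There is a constant $C=C(\alpha)$ with the following property. Let $d\ge2$ and $\eta>0$, and put $\mu_d=Cd^4\kappa^d/d!$. Draw $x_1,\dots,x_d$ independently with density*
$$
\eta\left(\frac{\sin\pi\eta x}{\pi\eta x}\right)^2 .
$$
*Then $\max_i|x_i|>d/\eta$ with probability less than $1/4$. For every $\sigma$ and all $(d,\eta)$-independent $\nu_1,\dots,\nu_k$, the probability that all the $\nu_j$ fit $\sigma$ is at most $\mu_d^k$.*

*Proof.* The density is at most $1/(\pi^2\eta x^2)$, so the first probability is at most $2/\pi^2$.

We use Selberg's majorant (Montgomery, 1994, Chap. 1). For every closed arc $A$ of $\mathbb R/\mathbb Z$ and every integer $D\ge1$, there is a real trigonometric polynomial of degree at most $D$ that is everywhere at least the indicator of $A$ and has mean $|A|+1/(D+1)$. Let $F_j$ be this polynomial for $A=A_j$ and $D=d^3$. Its mean is at most $(1+3/d)/Q$.

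The indicator of the event in question is at most
$$
\prod_{j=1}^k\ \sum_{z\in Z_\sigma}\ \prod_{i=1}^dF_{z_i}(\nu_jx_i). \tag{5}
$$
For our density, $\mathbb E\,e^{2\pi\mathrm i\xi x}=\max(0,1-|\xi|/\eta)$. Expand a product $F_{l_1}(\nu_1x)\cdots F_{l_k}(\nu_kx)$ into exponentials. By Definition 5, all terms except the product of the constant terms have expectation zero. Its expectation is thus the product of the $k$ means.

Since the $x_i$ are independent, the expectation of (5) is at most
$$
\big(|Z_\sigma|(1+3/d)^dQ^{-d}\big)^k .
$$
Now apply Lemma 4. ∎

## SORTING SEARCH ALGORITHM

**Given:** a sufficiently large integer $d$, and no horizon. Put
$$
k=\lceil\sqrt d\,\rceil,\qquad d'=\lceil13\sqrt d\,\rceil,\qquad\gamma=\mu_d\,d^{\sqrt d},\qquad\eta=d^4\gamma .
$$
Let $G$ be the set of points $1/2+j\gamma$, $j=0,1,\dots$, lying in $[1/2,1]$.

**Goal:** Locate $P$ in an interval of length at most $16\eta$.

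- **B1:** Choose $x_1,\dots,x_d$ with $|x_i|\le d/\eta$ so that no permutation is fitted by $k$ points of $G$ that are $(d,\eta)$-independent. Sort the values $h(d/\eta+x_i)$. Let $\Lambda$ be the set of points of $G$ fitting the resulting permutation.
- **B2:** Run Algorithm A with $m=2$, $b=1$, and $t=d^{-2}$. It gives an interval $I$ of frequencies containing $\omega$, with $|I|\le d^{-2}$. Let $\Lambda'$ be the set of points of $\Lambda$ within $\gamma$ of $I$.
- **B3:** Choose $x'_1,\dots,x'_{d'}$ with $|x'_i|\le d'/\eta$ so that no permutation of $1,\dots,d'$ is fitted by two points of $\Lambda'$ at distance at least $\eta$. Sort the values $h(d'/\eta+x'_i)$. Take any $\nu\in\Lambda'$ fitting the resulting permutation.
- **B4:** Output the periods whose frequencies lie in $[\nu-2\eta,\nu+2\eta]\cap[1/2,1]$.

THEOREM 4. *As $n\to\infty$,*
$$
t_n(\infty)\le\frac{\kappa^n}{n!}\,e^{O(\sqrt n\,\ln n)} .
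$$
*This bound is attained by a strategy whose first $n-\lceil14\sqrt n\,\rceil$ points are fixed in advance.*

*Proof.* Both $\gamma$ and $\eta$ tend to zero faster than every power of $1/d$. In particular, $|G|\le1/\gamma$ for large $d$.

(i) *The points in B1 exist.* Draw them as in Lemma 5. The probability that some permutation is fitted by $k$ independent points of $G$ is at most
$$
d!\,(\mu_d/\gamma)^k\le d!/d^d\le1/2 .
$$
The bound on the $|x_i|$ fails with probability less than $1/4$. Hence a suitable choice exists, and it does not depend on $h$.

(ii) *The list $\Lambda$ is short.* We adapt the independent-subset argument of Zyablov and Pinsker (1981) from list decoding. Take a maximal $(d,\eta)$-independent subset $\nu_1,\dots,\nu_l$ of $\Lambda$. Then $l<k$, and every $\nu\in\Lambda$ satisfies
$$
|c\nu+c_1\nu_1+\dots+c_l\nu_l|<\eta
$$
for some integers of absolute value at most $d^3$, with $c\ne0$. So $\Lambda$ is covered by $(2d^3+1)^k$ intervals of length $2\eta$. Each contains at most $2d^4+1$ points of $G$. Therefore
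$$
|\Lambda|\le\exp\big((3+o(1))\sqrt d\,\ln d\big). \tag{6}
$$

(iii) *The points in B3 exist.* The diameter of $\Lambda'$ is at most $2d^{-2}$. Let $\nu,\nu'\in\Lambda'$ satisfy $|\nu-\nu'|\ge\eta$. For integers $c,c'$, not both zero and of absolute value at most $d'^3$, write
$$
c\nu+c'\nu'=(c+c')\nu+c'(\nu'-\nu).
$$
If $c+c'=0$, the absolute value is at least $\eta$. Otherwise it is at least $1/2-2d'^3/d^2$, which exceeds $\eta$ for large $d$. Thus $\nu,\nu'$ are $(d',\eta)$-independent.

Apply Lemma 5 with $d'$ in place of $d$. Since $\ln d'!=(6.5+o(1))\sqrt d\,\ln d$, (6) shows that some such pair fits a common permutation with probability at most
$$
d'!\,|\Lambda|^2\mu_{d'}^2\le\frac{|\Lambda|^2e^{O(d')}}{d'!}\le\exp\big((-1/2+o(1))\sqrt d\,\ln d\big).
$$
This is less than $1/2$ for large $d$, so a suitable choice exists as in (i).

(iv) *The output is correct.* Choose $\nu^*\in G$ with $|\nu^*-\omega|\le\gamma$. We have $\gamma d/\eta=d^{-3}$ and, since $d'\le d$, also $\gamma d'/\eta\le d'^{-3}$. By Comment 1, $\nu^*$ fits both observed permutations, and it survives B2. Hence the number $\nu$ in B3 exists, and $|\nu-\nu^*|<\eta$. It follows that $|\nu-\omega|<2\eta$. Since $|dP/d\omega|\le4$, the output has length at most $16\eta$.

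(v) *The count.* The algorithm makes $d+O(\ln d)+d'\le d+14\sqrt d$ evaluations for large $d$. Given $n$, take $d=n-\lceil14\sqrt n\,\rceil$. Since $n!/d!\le n^{n-d}$,
$$
16\eta=16C\,d^{8+\sqrt d}\,\frac{\kappa^d}{d!}\le\frac{\kappa^n}{n!}\,e^{O(\sqrt n\ln n)}. \qquad ∎
$$

*Comment 2.* Only evaluations are counted here. Algorithm A is explicit, whereas the points of Algorithm B come from an existence argument, and we make no claim about its running time.

## THREE MINIMAX PROBLEMS

**Problem 1.** With $n$ evaluations and no horizon, how short an interval can be guaranteed?

**Problem 2.** With horizon $T$, how many evaluations guarantee length $t$?

**Problem 3.** With a fixed horizon $T$, by what factor per evaluation can the interval be reduced in the long run?

MAIN THEOREM. *Fix $0<\alpha\le1/2$, and consider deterministic strategies with exact evaluations on $H_\alpha$.*

**Problem 1.** *As $n\to\infty$,*
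$$
\frac1{(n-1)!}\le t_n(\infty)\le\frac{\big(1+2\sqrt{\alpha(1-\alpha)}\,\big)^n}{n!}\,e^{O(\sqrt n\ln n)} .
$$
*If $\alpha=1/2$ and the first $n_0$ points must be fixed in advance, where $n_0\le n-14\sqrt n$ and $n_0/n\to1$, then the minimax length is $\big((2e+o(1))/n\big)^n$.*

**Problem 2.** *As $\min(T,1/t)\to\infty$, with $T=\infty$ allowed,*
$$
N(t,T)=(1+o(1))\,\frac{\ln(1/t)}{\ln\ln\min(T,1/t)},
$$
*and Algorithm A attains this asymptotic count.*

**Problem 3.** *For every sufficiently large finite $T$, with $\lambda=\ln T/\ln\ln T$,*
$$
\frac{\lambda}{3\ln\lambda}\le\liminf_{n\to\infty}t_n(T)^{-1/n}\le\limsup_{n\to\infty}t_n(T)^{-1/n}\le8\lambda .
$$
*Thus the best factor is $(\ln T)^{1-o(1)}$ as $T\to\infty$.*

*Proof.* Problem 1 follows from Theorems 2 and 4 and Stirling's formula.

For Problem 2, put $L=\ln\min(T,1/t)$ and $D=\ln(1/t)\ge L$. In Theorem 1 take
$$
m=\lceil L/(\ln L)^2\rceil,\qquad b=\lfloor L/\ln L\rfloor .
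$$
For large $L$ we have $b\ln m\le L-1$, so $m^b+1\le T$. Also $S\ge b$, $m/b\to0$, and $\ln m\sim\ln L$. Hence
$$
N(t,T)\le501+S(1+2m/b)=(1+o(1))D/\ln L .
$$

For the lower bound write $N=N(t,T)$. If $D\le L\ln L$, Theorem 2 gives $N\ln N\ge D$, and so
$$
N\ge D/\ln D=(1-o(1))D/\ln L .
$$
If $D>L\ln L$, then $L=\ln T$ and $\ln(2T)=o(D)$. Theorem 3 now gives
$$
N\ge\frac{D-\ln(2T)}{\ln(8\lambda)}=(1+o(1))\frac D{\ln L}.
$$

In Problem 3 the last inequality follows from Theorem 3. For the first, take $m=\lfloor\lambda/\ln\lambda\rfloor$ and $b=\lfloor\lambda\rfloor$. For large $T$ we have $m^b+1\le\lambda^\lambda+1\le T$. Theorem 1, applied with $t=m^{-S}$, gives
$$
\liminf_{n\to\infty}\frac1n\ln\frac1{t_n(T)}\ge\frac{\ln m}{1+m/b}\ge\ln m-\frac{m\ln m}b\ge\ln m-\frac{\lambda}{\lambda-1}.
$$
The exponential of the right side is $(1/e+o(1))\lambda/\ln\lambda$, and $e<3$. ∎

## COMPARISON WITH ROOT ORIENTED SEARCH

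Veroy (1986) considered a root oriented search, which uses bisection to find a point where $h$ repeats a known value. He showed that it is a wasteful way to find an extremum. For the period it is the obvious method. After A0, put $a'=a+1/20$. For $x\in[a'+p,a'+p+1/25]$, the point $x-P$ lies in $[a,a+1/10]$, so $h(x)-h(a')$ has the sign of $x-a'-P$. Bisection then locates $P$ with $\log_2(1/t)+O(1)$ evaluations.

By the Main Theorem, this exceeds the minimax count by the factor $(1+o(1))\log_2\ln\min(T,1/t)$, which is unbounded. Locating a maximizer is more expensive still. Even when $P$ is given, it takes $(1+o(1))\log_\varphi(1/t)$ evaluations, where $\varphi=(1+\sqrt5)/2$ (Veroy, 1986). As $\min(T,1/t)\to\infty$, the period therefore costs a vanishing fraction of what one extremum costs.

## REMAINING GAPS

For unrestricted strategies on $H_{1/2}$, the limit points of $n\,t_n(\infty)^{1/n}$ lie in $[e,2e]$, and we have not determined them. Each endpoint is exact in a related setting. The value $e$ is approached as $\alpha\to0$. The value $2e$ is exact when almost all points are fixed in advance, as specified in Problem 1. The two bounds in Problem 3 differ by a factor of order $\ln\ln T$. Neither gap affects the asymptotic formula for $N(t,T)$.
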